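\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dHV}{d_{\mathrm{HV}}}
\DeclareMathOperator{\dist}{dist}

\title{The Computational Complexity of the HV Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HV metric is a transport-based distance between signed signals that has been proposed as a misfit for full-waveform inversion. Its value and its adjoint source are defined through a global minimizer of a nonconvex problem, for which existing solvers give no guarantee. We study the cost of solving this problem globally, for arbitrary fixed rational hyperparameters $\kappa,\varepsilon>0$, $\lambda\ge0$ and traces with $n$ samples in $[-1,1]$. We give a deterministic algorithm that computes the squared distance, and a path attaining it, up to an additive error $\delta$ in time $n^{O(1)}\exp(O(\log^2(1/\delta)))$. Assuming the Exponential Time Hypothesis, we prove that this is optimal in the worst case up to $\log\log$ factors in the exponent: for some $c>0$, accuracy $1/n$ cannot be reached in time $\exp(c\log^2n/(\log\log n)^6)$. Under this hypothesis, therefore, neither the misfit nor its adjoint source can be computed in time polynomial in $n$ and $1/\delta$, in contrast with dynamic time warping and the one-dimensional Wasserstein distance. The lower bound comes from the second variation of the action between two different signals, which couples distant parts of a trace with infinite rank.
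\end{abstract}

\noindent\textbf{Keywords:} HV metric, metamorphosis, full waveform inversion, global optimization, Exponential Time Hypothesis

\noindent\textbf{MSC Classification:} 49M25, 58E10, 65K10, 68Q17, 86A15

\section{Introduction}

Full-waveform inversion (FWI) estimates a medium $m$ by minimizing a discrepancy between simulated traces $f_r(m)$ and recorded traces $g_r$,
\[
\min_m\ \sum_r\mathcal D\bigl(f_r(m),g_r\bigr).
\]
With the least-squares choice of $\mathcal D$, arrivals are easily matched to the wrong cycle. The quadratic Wasserstein distance responds much better to time shifts~\cite{EY}, and on a single trace it is given by an explicit formula. It requires, however, that the traces first be turned into probability densities.

The HV metric avoids that step. It is a metamorphosis distance in the sense of Miller, Trouv\'e and Younes~\cite{MY,TY}: one signal is carried to another by a smooth flow while its amplitude changes, and both effects are charged. Han, Slep\v cev and Yang~\cite{HSY} developed its theory in one dimension. Neumann and Yang~\cite{NY} derived its adjoint source, analyzed its Hessian at coinciding signals, and applied it to time-domain FWI with good results.

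Every evaluation of this misfit is itself a nonconvex matching problem. The alternating scheme of~\cite{HSY} is a local method, and in~\cite{HSY,NY} it is restarted from several guesses obtained by pairing prominent peaks. The formula for the adjoint source, on the other hand, refers to a \emph{global} minimizer. One must therefore ask whether the difficulty of matching cycles has only been moved inside the misfit. Can the HV metric be computed reliably, and at what cost?

Related distances suggest that the cost should be polynomial. Dynamic programming handles dynamic time warping, its first-order regularizations~\cite{DB}, and elastic distances between curves~\cite{Y}. Continuous dynamic time warping of time series is computable exactly in polynomial time~\cite{BNW}, and the conditional lower bounds for dynamic time warping are quadratic~\cite{ABW,BK}. NP-completeness is known for a discrete matching problem for two-dimensional images~\cite{KU}. For metamorphosis there are $\Gamma$-convergent time discretizations~\cite{BER}, but the discrete problems remain nonconvex. We know of no earlier complexity bound, upper or lower, for the global problem.

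In this work we determine the complexity up to $\log\log$ factors in the exponent. Fix rational hyperparameters and consider traces with $n$ samples in $[-1,1]$. Theorem~\ref{thm:upper} computes the squared distance with additive error $\delta$ in time
\[
n^{O(1)}\exp\bigl(O(\log^2(1/\delta))\bigr),
\]
without an initial guess. Theorem~\ref{thm:lower} shows that, under the Exponential Time Hypothesis (ETH), the exponent $2$ cannot be lowered. In particular, under ETH the number of digits that can be guaranteed in polynomial time is $(\log n)^{1/2+o(1)}$. Both results concern the worst case, and their constants depend on the hyperparameters.

The two bounds have a common source. An algorithm that sweeps along the trace must remember the whole trajectory of the current point under the flow. Optimal trajectories are analytic, so $O(\log(1/\delta))$ coefficients of $O(\log(1/\delta))$ bits each describe them. Conversely, between two different signals every Fourier mode of the trajectory transmits its own long-range interaction along the trace. We show that these interactions can be programmed, and that they carry nearly $\log^2(1/\delta)$ bits.

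Section~\ref{sec:back} recalls the metric and states the computational problem. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hess} analyzes the second variation, Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:concl} discusses what remains open.

\section{Background}\label{sec:back}

Throughout, $\kappa,\varepsilon>0$ and $\lambda\ge0$ are fixed rational numbers. The letter $C$ and the constants in $O(\cdot)$ depend only on them. The signal variable is $x\in[0,1]$ and the path parameter is $t\in[0,1]$. Primes and dots denote derivatives in $x$ and $t$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{The HV Metric}

Let $V=H^2(0,1)\cap H^1_0(0,1)$, with $\|v\|_V^2=\int_0^1\kappa v^2+\lambda v'^2+\varepsilon v''^2\,dx$. For $f,g\in L^2(0,1)$,
\begin{equation}\label{eq:hv}
\dHV^2(f,g)=\min\ \frac12\int_0^1\bigl(\|v\|_V^2+\|z\|^2\bigr)\,dt ,
\end{equation}
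where the minimum is over weak solutions of $\dot\rho+v\rho'=z$ with $\rho(\cdot,0)=f$ and $\rho(\cdot,1)=g$. It is attained~\cite[Thm.~2.6]{HSY}.

We use the Lagrangian form of~\eqref{eq:hv}, which is essentially contained in~\cite{TY,HSY}. A \emph{deformation} is a function $y\in H^1((0,1);V)$ with $y(\cdot,0)=0$ such that $\phi=x+y$ satisfies $\phi'>0$ on $[0,1]^2$. Write $\phi_1=\phi(\cdot,1)$ and set
\begin{gather}
\nu^2=\iint\Bigl(\kappa\dot y^2\phi'+\lambda\frac{\dot y'^2}{\phi'}
+\frac{\varepsilon}{\phi'}\Bigl(\partial_t\frac{y''}{\phi'}\Bigr)^2\Bigr)dx\,dt,
\qquad w=\Bigl(\int_0^1\frac{dt}{\phi'}\Bigr)^{-1},\label{eq:nu}\\
E(y)=\nu^2+\int_0^1w\,(g\circ\phi_1-f)^2\,dx,\qquad z_0=w\,(g\circ\phi_1-f).\label{eq:E}
\end{gather}

\begin{lemma}\label{lem:lag}
We have $2\dHV^2(f,g)=\min_yE(y)$, and $z(\cdot,0)=z_0$ along a minimizing path. Every deformation with $\nu\le2$ satisfies
\begin{equation}\label{eq:apriori}
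C^{-1}\le\phi'\le C,\qquad \sup_t\|y\|_V\le C\nu,\qquad
\int_0^1\|\dot y\|_V^2\,dt=\nu^2+O(\nu^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi=x+y$ be the flow of $v\in L^2((0,1);V)$. Then $\log\phi'=\int_0^tv'\circ\phi\,ds$. This bounds $\log\phi'$ first in $L^\infty$ and then in $H^1$, by $C\|v\|_{L^2V}$ when $\|v\|_{L^2V}\le2$. Moreover,
\[
\dot y=v\circ\phi,\qquad \dot y'=(v'\circ\phi)\phi',\qquad
\dot y''=(v''\circ\phi)\phi'^2+(v'\circ\phi)y''.
\]
Hence $y$ is a deformation, and a change of variables gives $\nu=\|v\|_{L^2V}$ and~\eqref{eq:apriori}. Conversely, every deformation arises from $v=\dot y\circ\phi^{-1}$.

The transport equation says that $\alpha=\rho\circ\phi$ satisfies $\dot\alpha=z\circ\phi$~\cite[Lemma~2.7]{HSY}. Thus $\iint z^2=\iint\dot\alpha^2\phi'$, where $\alpha$ runs from $f$ to $g\circ\phi_1$. By the Cauchy--Schwarz inequality in $t$, the optimal choice is $\dot\alpha\phi'=z_0$, which gives~\eqref{eq:E}.
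\end{proof}

The function $-z_0$ is the adjoint source of~\cite{NY}.

\subsection{The Computational Problem}

A \emph{trace with $n$ samples} is a function with rational values in $[-1,1]$ that is constant on each interval $[(i-1)/n,i/n)$. Given two traces and $\delta\in(0,1/2]$, we want a number within $\delta$ of $\dHV^2(f,g)$. The target is the exact distance~\eqref{eq:hv}, not a discretization of it. Since $\dHV(f,g)\le\|f-g\|$, we may assume that the samples have $O(\log(n/\delta))$ bits. Any other fixed amplitude bound reduces to this one by rescaling the hyperparameters. For traces, $E(0)=\|f-g\|^2\le4$, so~\eqref{eq:apriori} applies to all minimizers.

We use ETH~\cite{IP} in the form provided by the sparsification lemma~\cite{IPZ}: there is $c_*>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(e^{c_*m})$.

\section{A Global Algorithm for the HV Metric}\label{sec:alg}

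We first reduce the dependence on $t$ to a few coefficients, and then sweep in $x$.

\subsection{Analyticity of Optimal Trajectories}

Following Ebin and Marsden~\cite{EM}, we treat the geodesic equation as an ordinary differential equation in Lagrangian variables. The resulting analyticity in $t$ is familiar for ideal fluids~\cite{Sh}. What matters here is that it is uniform over all traces, however rough.

\begin{lemma}\label{lem:analytic}
Let $y$ minimize $E$ for two traces. Let $\dot y_N$ be the $L^2(dt)$ projection of $\dot y$ onto polynomials of degree at most $N$, with $y_N(\cdot,0)=0$. For $N\ge C$, the function $y_N$ is a deformation, and
\[
\|\dot y-\dot y_N\|_{L^2V}+E(y_N)-E(y)\le Ce^{-N/C}.
\]
\end{lemma}

\begin{proof}
Let $q=(y,\alpha)\in V\times L^2$, with $\alpha$ as in Lemma~\ref{lem:lag}. Among nearby $H^1$ paths with the same endpoints, $q$ minimizes
\[
\nu^2+\iint\dot\alpha^2\phi'=\int_0^1\langle\mathsf G(q)\dot q,\dot q\rangle\,dt .
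\]
The symmetric operator $\mathsf G(q)$ on $V\times L^2$ depends only on $y$, and not on $f$ or $g$. By~\eqref{eq:apriori} and the formulas in the preceding proof, $C^{-1}\preceq\mathsf G(q(t))\preceq C$. Each term of the integrand contains at most two factors among $y'',\dot y'',\dot\alpha$, and its other factors are controlled in $L^\infty$. Hence $\mathsf G$ and $\mathsf G^{-1}$ extend holomorphically, with bound $C$, to the complex ball of radius $1/C$ about each $q(t)$.

With $p=\mathsf G(q)\dot q$, the Euler--Lagrange equations are
\[
\dot q=\mathsf G(q)^{-1}p,\qquad
\langle\dot p,\xi\rangle=\tfrac12\langle D\mathsf G(q)[\xi]\dot q,\dot q\rangle
\quad\text{for all }\xi\in V\times L^2 .
\]
They give $\dot p\in L^1$, so $p$ is continuous and the equations hold classically. The quantity $\langle\mathsf G\dot q,\dot q\rangle$ is conserved and at most $4$, so $p$ is bounded by $C$. Picard iteration now extends $(q,p)$ holomorphically to the disc of radius $1/C$ about each $t\in[0,1]$, with $\|\dot y\|_V\le C$ there. The Chebyshev coefficients of $\dot y$ therefore decay geometrically, which proves the bound on $\dot y-\dot y_N$.

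The projection preserves the mean of $\dot y$. Thus $y_N(\cdot,1)=y(\cdot,1)$, and $g\circ\phi_1$ is unchanged. Since $\nu^2$ and $w\in L^\infty$ are Lipschitz functions of $\dot y\in L^2V$ near the minimizer, the bound on $E$ follows.
\end{proof}

\subsection{Dynamic Programming on Two Meshes}

Only the final position $\phi_1$ has to resolve the samples. Keeping the rest of the trajectory on a mesh that does not depend on $n$ makes the power of $n$ independent of $\delta$.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Given traces $f,g$ with $n$ samples and $\delta\in(0,1/2]$, it returns in time $n^{C_0}\exp(C\log^2(1/\delta))$ a number within $\delta$ of $\dHV^2(f,g)$ and a deformation $y$ with $\frac12E(y)\le\dHV^2(f,g)+\delta$.
\end{theorem}

\begin{proof}
It suffices to reach error $O(\delta)$ when $1/\delta$ is a large integer. Choose $N=O(\log(1/\delta))$ so that the error in Lemma~\ref{lem:analytic} is at most $\delta$.

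\emph{Step 1: a problem in $x$.} Let $\mathcal P$ be the space of polynomials in $t$ of degree at most $N+1$ that vanish at $0$, with the Euclidean norm $|p|=\|\dot p\|\ge\|p\|_\infty$. It is the orthogonal sum of $\R t$ and the space $\mathcal P_0$ of its elements vanishing at $1$. Fix the orthonormal basis of integrated Legendre polynomials in $\mathcal P_0$. Writing $y(x)=t\,u(x)+a(x)$ with $a(x)\in\mathcal P_0$, we have
\[
E(y)=\int_0^1\Bigl(Q_{y'}(y'')+P(y,y')+w(y')\bigl(g(x+u)-f\bigr)^2\Bigr)dx,
\qquad Q_p(r)=\varepsilon\int_0^1\Bigl(\partial_t\frac r{1+p}\Bigr)^2\frac{dt}{1+p},
\]
where $P\ge0$ collects the first two terms of~\eqref{eq:nu}. On the convex set
\[
\Omega_R=\{(p_0,p_1)\in\mathcal P^2:\ |p_0|,|p_1|\le R,\ \min_t(1+p_1)\ge1/R\},
\]
the coefficients $Q,P,w$ are bounded and Lipschitz, and $Q$ is uniformly positive definite. The constants depend on $R$ but not on $N$, because $H^1(0,1)$ is a Banach algebra. Fix $R=C$ so that $(y_N,y_N')$ takes values in $\Omega_R$ and $\|y_N''\|\le R$.

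\emph{Step 2: frozen coefficients.} Take a coarse mesh of width $H=\delta^2$ and a fine mesh of width $h=H/n$. Extend $g$ by zero. Define $E_H$ by evaluating the arguments $y,y'$ of $Q,P,w$ at the left node of each coarse cell. Suppose that $(y,y')\in\Omega_{3R}$ at the coarse nodes and $\|y''\|\le C$. Then $(y,y')$ varies by $O(\sqrt H)$ on each cell. Hence $y$ is a deformation and
\begin{equation}\label{eq:frozen}
|E(y)-E_H(y)|\le C\delta .
\end{equation}
The bound on $\|y''\|$ is automatic when $E_H(y)\le5$.

On the $i$th coarse cell, choose $\gamma_i\in\mathcal P_0$ so that $t+\gamma_i$ is orthogonal to $\mathcal P_0$ for the frozen form $Q$. Then
\begin{equation}\label{eq:square}
Q(y'')=Q(t+\gamma_i)\,u''^2+Q\bigl((a-\gamma_iu)''\bigr).
\end{equation}

\emph{Step 3: a finite class.} Let $\mathcal U$ consist of the $y\in V\otimes\mathcal P$ such that
\begin{enumerate}
\item[(i)] $u$ is cubic on each fine cell, and $u,u'\in\delta h^2\mathbb Z\cap[-2R,2R]$ at the fine nodes;
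\item[(ii)] at the coarse nodes, $(y,y')\in\Omega_{2R}$ and the coordinates of $a,a'$ lie in $\delta H^2N^{-1}\mathbb Z$;
\item[(iii)] $a-\gamma_iu$ is cubic on the $i$th coarse cell.
\end{enumerate}
We modify $y_N$ in three stages. First, replace $u$ by its cubic Hermite interpolant on the fine mesh, keeping each $a-\gamma_iu$ fixed. The coarse nodal data do not change, and the integral of~\eqref{eq:square} does not increase. Second, round the nodal data by adding piecewise cubics, on the fine mesh for $u$ and on the coarse mesh for $a$. They have $H^2$ norm $O(\delta)$, so the integrals of $Q$ and $P$ and the weights $w$ change by $O(\delta)$. Third, replace $a-\gamma_iu$, with the new $\gamma_i$, by its Hermite interpolant on each coarse cell. By~\eqref{eq:square} this does not increase $E_H$.

Altogether $u$ moves by $O(h^{3/2})=O(\delta/n)$ uniformly. The function $g$ has at most $n+1$ jumps, and the original map $x+u$ has slope at least $1/R$. Thus $g(x+u)$ changes only on a set of measure $O(\delta)$. We conclude that $\min_{\mathcal U}E_H\le\min E+C\delta$. By~\eqref{eq:frozen}, a minimizer of $E_H$ on $\mathcal U$ and its value solve our problem.

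\emph{Step 4: a shortest path.} Form a layered graph. A vertex records a fine node, the values of $u,u'$ there, and the values of $y,y'$ at both ends of the current coarse cell. Edges join compatible records at consecutive fine nodes. Paths through the graph correspond to elements of $\mathcal U$, and $E_H$ is a sum of edge costs. The number of vertices is at most
\[
(n/\delta)^{O(1)}(CN/\delta^5)^{4N}\le n^{O(1)}\exp(C\log^2(1/\delta)),
\]
with an absolute exponent of $n$. Quadrature and linear algebra give each edge cost within $\delta h$ in time $(n/\delta)^{O(1)}$. Membership in $\Omega_{2R}$ need only be tested approximately, because Step~2 allows us to accept any point of $\Omega_{3R}$. A shortest path computation finishes the proof.
\end{proof}

\begin{remark}
Using the same deformation for $f+\theta$ in~\eqref{eq:E} shows that its $z_0$ satisfies
\begin{equation}\label{eq:super}
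\dHV^2(f+\theta,g)\le\dHV^2(f,g)-\langle z_0,\theta\rangle+C\|\theta\|^2+\delta
\qquad\text{for all }\theta\in L^2 .
\end{equation}
The algorithm thus supplies an adjoint source with a descent guarantee, even if the geodesic is not unique. For an exact minimizer, \eqref{eq:super} holds with $\delta=0$.
\end{remark}

\section{Properties of the Second Variation}\label{sec:hess}

At coinciding signals, the Hessian of the misfit involves the inverse of a single fourth-order operator~\cite{NY}. Between two different signals, infinitely many such inverses appear. We need only the simplest pair, the constants $f=0$ and $g=Z$ with $Z>0$ small.

\subsection{Deriving the Reduced Form}

Let $\bar y=\int_0^1y\,dt$. For $\nu\le2$, Taylor's formula, \eqref{eq:apriori} and $\int\bar y'dx=0$ give
\begin{equation}\label{eq:w}
\int_0^1w\,dx=1-\iint(y'-\bar y')^2\,dx\,dt+O(\nu^3).
\end{equation}
The quadratic part of $E$ at $y=0$ is therefore
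\[
\mathcal S(y)=\int_0^1\|\dot y\|_V^2\,dt-Z^2\iint(y'-\bar y')^2\,dx\,dt .
\]
Fix $Z_0\in(0,1/2]$ so small that $Z_0^2\le\varepsilon$ and $\mathcal S(y)\ge\frac12\|\dot y\|_{L^2V}^2$ for $Z\le Z_0$. Define
\[
\mathcal A(u)=\min\{\mathcal S(y):\ y\in H^1((0,1);V),\ y(\cdot,0)=0,\ y(\cdot,1)=u\}.
\]
This quadratic form satisfies $\frac12\|u\|_V^2\le\mathcal A(u)\le\|u\|_V^2$.

For $0\le c\le\varepsilon$, let $L_c=\varepsilon\partial_x^4-(\lambda-c)\partial_x^2+\kappa$, with boundary conditions $u=u''=0$. It is positive and diagonal in the sine basis. Let $G_c(x,\xi)$ be its Green's function. The sine expansion shows that $G_c$ is $C^2$, that $\partial_x^2G_c=\partial_\xi^2G_c$, and that $G_c(\frac12,\frac12)\ge G_0(\frac12,\frac12)>0$.

On the triangle $x\le\xi$, the function $G_c$ is a finite sum of products of solutions of the homogeneous equation in $x$ and in $\xi$, with coefficients continuous in $c$. It therefore agrees there with an entire function $\tilde G_c$. The differential equation gives
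\begin{equation}\label{eq:entire}
|\partial_x^r\partial_\xi^s\tilde G_c|\le C_1^{\,r+s+1}\quad\text{on }[0,1]^2,\qquad r,s\ge0,
\end{equation}
where $C_1$ depends only on the hyperparameters.

\begin{lemma}\label{lem:hess}
Let $Z\le Z_0$ and $c_j=(Z/2\pi j)^2$. Then $\mathcal A(u)=\mathcal B(u)-\mathcal N(u,u)$, where
\[
\mathcal B(u)=\int_0^1\varepsilon u''^2+\Bigl(\lambda-\frac{Z^2}{12}\Bigr)u'^2
+\Bigl(\kappa-\frac{Z^4}{720\varepsilon}\Bigr)u^2\,dx,\qquad
\mathcal N(u_1,u_2)=\iint K(x,\xi)u_1(x)u_2(\xi)\,dx\,d\xi .
\]
The kernel $K$ is symmetric, with $\|K\|_{W^{1,\infty}}\le C$. For $x\le\xi$ it equals
$\tilde K=2\sum_{j\ge1}c_j^2\,\partial_x^4\tilde G_{c_j}$.
\end{lemma}

\begin{proof}
Expand $\dot y=u+\sqrt2\sum_{j\ge1}(\alpha_j\cos2\pi jt+\tilde\alpha_j\sin2\pi jt)$, with $\alpha_j,\tilde\alpha_j\in V$. Since $t-\frac12=-\sum_j(\pi j)^{-1}\sin2\pi jt$, Parseval's identity gives
\[
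\mathcal S(y)=\|u\|_V^2+\sum_j\Bigl(\|\alpha_j\|_V^2-c_j\|\alpha_j'-\sqrt2u'\|^2
+\|\tilde\alpha_j\|_V^2-c_j\|\tilde\alpha_j'\|^2\Bigr).
\]
The minimum is at $\tilde\alpha_j=0$ and $\alpha_j=\sqrt2c_jL_{c_j}^{-1}u''$, so
\[
\mathcal A(u)=\|u\|_V^2-2\sum_jc_j\|u'\|^2-2\sum_jc_j^2\langle u'',L_{c_j}^{-1}u''\rangle .
\]
In the sine basis one checks that
\[
\langle u'',L_c^{-1}u''\rangle=\varepsilon^{-1}\|u\|^2+\iint K_c(x,\xi)u(x)u(\xi)\,dx\,d\xi,
\qquad K_c=\varepsilon^{-1}\bigl((\lambda-c)\partial_x^2-\kappa\bigr)G_c .
\]
The kernel $K_c$ is continuous and symmetric, and it equals $\partial_x^4\tilde G_c$ for $x\le\xi$. By~\eqref{eq:entire} it is uniformly Lipschitz. Finally, $\sum c_j=Z^2/24$ and $\sum c_j^2=Z^4/1440$.
\end{proof}

\subsection{Prescribing the Long-Range Interactions}

Each term of $\tilde K$ has finite rank, but the sum does not. The next proposition is a quantitative form of this fact, and it is the key to the lower bound. From now on $M$ is a large integer and $J_a=[(a-1)/M,a/M]$ for $1\le a\le M$.

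\begin{proposition}\label{prop:synth}
Let $Z=1/M$, and let $T$ be a rational symmetric $M\times M$ matrix with $I\preceq T\preceq2I$. There are a rational $\gamma\in[e^{-CM\log^2M},1]$ and functions $\beta_a$, polynomial on $J_a$ and zero elsewhere, such that $\|\beta_a\|_{C^1(J_a)}\le1/4$ and
\[
|\mathcal N(\beta_a,\beta_b)-\gamma T_{ab}|\le\gamma e^{-M}\qquad(a\ne b).
\]
They can be computed in time $e^{CM\log^2M}$.
\end{proposition}

\begin{proof}
\emph{Step 1: functionals at one point.} Put $L(\zeta)=\varepsilon\zeta^2-\lambda\zeta+\kappa$ and $p(\zeta)=(\lambda-\varepsilon\zeta)/\kappa$, and define
\[
e_i=p\,(-Lp)^i(\zeta p)^{M-1-i},\qquad0\le i<M .
\]
These polynomials have degree at most $3M$ and coefficients at most $C^M$. Modulo $L+c\zeta$ we have $-L\equiv c\zeta$ and $\zeta p=1-L/\kappa\equiv1+c\zeta/\kappa$. Therefore
\[
\zeta e_i\equiv c^i(1+c\zeta/\kappa)^M .
\]
Let $\mathsf e_i$ be the functional $\chi\mapsto[e_i(\partial^2)\chi](\frac12)$. Since $(L(\partial_x^2)+c\partial_x^2)\tilde G_c=0$ and $\partial_\xi^2\tilde G_c=\partial_x^2\tilde G_c$, we obtain
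\[
\mathsf H_{ik}:=(\mathsf e_i\otimes\mathsf e_k)\tilde K=2\sum_jc_j^{\,2+i+k}\,\Theta(c_j),\qquad
\Theta(c)=\bigl[(1+c\partial_x^2/\kappa)^{2M}\tilde G_c\bigr](\tfrac12,\tfrac12).
\]
Because $c_j\le M^{-2}$, estimate~\eqref{eq:entire} gives $\Theta(c_j)=G_{c_j}(\frac12,\frac12)+O(1/M)\ge1/C$. Thus $\mathsf H$ is the moment matrix of a positive measure, and for $q\in\R^M$,
\[
q^\top\mathsf Hq\ge C^{-1}c_M^2\sum_{j\le M}\Bigl(\sum_iq_ic_j^i\Bigr)^2 .
\]
The nodes $c_1,\dots,c_M\in[0,1]$ are at least $C^{-1}M^{-5}$ apart. Lagrange interpolation therefore gives $\mathsf H\succeq e^{-CM\log M}I$.

Set $X=\mathsf H^{-1/2}T^{1/2}$ and $\mathsf b_a=\sum_iX_{ia}\mathsf e_i$. Then
\begin{equation}\label{eq:b}
(\mathsf b_a\otimes\mathsf b_b)\tilde K=T_{ab},\qquad
\mathsf b_a\chi=\sum_{r\le6M}\sigma_{ar}\chi^{(r)}(\tfrac12),\qquad
\sum_r|\sigma_{ar}|\,r!\le S:=e^{CM\log M}.
\end{equation}

\emph{Step 2: moving $\mathsf b_a$ to $J_a$.} Let $D=\lceil M\log M\rceil>6M$, and let $\pi_r$ be the orthonormal Legendre polynomials of $J_a$. On $J_a$ put $\beta_a^\circ=\sum_{r<D}(\mathsf b_a\pi_r)\pi_r$. Integration against $\beta_a^\circ$ over $J_a$ agrees with $\mathsf b_a$ on polynomials of degree less than $D$. For $r<D$ we have $|\pi_r|\le(CM)^D$ on the complex disc $|x-\frac12|\le1$. Cauchy's estimate gives $|\mathsf b_a\pi_r|\le S(CM)^D$. Since $\|\pi_r\|_{C^1(J_a)}$ is polynomial in $M$,
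\[
\|\beta_a^\circ\|_{C^1(J_a)}\le S(CM)^D\le e^{CM\log^2M}.
\]
For a functional $\mathsf b$ define
\[
\|\mathsf b\|_*=\sum_{r\ge0}\bigl|\mathsf b\bigl((x-\tfrac12)^r\bigr)\bigr|\,C_1^r/r! .
\]
Taylor expansion and~\eqref{eq:entire} show that $|(\mathsf b\otimes\tilde{\mathsf b})\tilde K|\le C\|\mathsf b\|_*\|\tilde{\mathsf b}\|_*$. We have $\|\mathsf b_a\|_*\le CS$. Also, $\mathsf b_a$ annihilates $(x-\frac12)^r$ for $r\ge D$, so
\[
\|\beta_a^\circ-\mathsf b_a\|_*\le S(CM)^D\sum_{r\ge D}\frac{C_1^r}{r!}
\le S\Bigl(\frac C{\log M}\Bigr)^D\le\frac{e^{-2M}}S
\]
for large $M$. If $a<b$, then $K=\tilde K$ on $J_a\times J_b$. Hence~\eqref{eq:b} gives $\mathcal N(\beta_a^\circ,\beta_b^\circ)=T_{ab}+O(e^{-2M})$, and the case $a>b$ follows by symmetry. Take $\beta_a=\beta_a^\circ/B$ and $\gamma=B^{-2}$, with a sufficiently large integer $B\le e^{CM\log^2M}$.

All norms and condition numbers above are at most $e^{CM\log^2M}$, so it suffices to compute with accuracy $e^{-CM\log^2M}$. The series in $j$ converge like $\sum j^{-4}$, and $\tilde G_c$ is obtained from power series solutions of $L_c\chi=0$. This gives the time bound, with rational coefficients for $\beta_a$.
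\end{proof}

\section{A Lower Bound for Computing the HV Metric}\label{sec:hard}

The reduction has three parts. Narrow pulses add potentials of our choice to $\mathcal A$ at chosen points. Satisfiability is written as a quadratic problem in few variables. Finally, the potentials are chosen so that each $J_a$ can deform cheaply in only one way, and these $M$ motions interact through Proposition~\ref{prop:synth}.

\subsection{Realizing Point Potentials by Pulses}

Let $\Lambda$ be a large integer. A \emph{point problem of size $\Lambda$} consists of disjoint sets of \emph{pins} and \emph{loads} in $(0,1)\cap\Lambda^{-1}\mathbb Z$. Some pins are marked as \emph{clamps}. Each load $x$ carries a $\Lambda$-Lipschitz potential $W_x:[-1,1]\to\R$ with $W_x(0)=0$. The value of the problem is
\[
\mathcal I=\inf\Bigl\{\mathcal A(u)+\sum_{\text{loads}}W_x(u(x))\Bigr\},
\]
taken over $u\in V$ with $u=0$ at pins, $u'=0$ at clamps, and $|u|\le1$ at loads.

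\begin{proposition}\label{prop:pulse}
After decreasing $Z_0$, the following holds for rational $Z\le Z_0$ and $\Lambda\ge C$. For every point problem of size $\Lambda$, there are traces $f,g$ with $n=\Lambda^{O(1)}$ samples and a rational $\eta\ge1/n$ such that
\[
\bigl|2\dHV^2(f,g)-\|f-g\|^2-\eta^2\mathcal I\bigr|\le\eta^2/\Lambda .
\]
They are computed in polynomial time from values of the $W_x$ with accuracy $\Lambda^{-4}$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the constraints.} At a load, extend $W_x$ to $\R$ by the value $2\Lambda^2$ for $|r|\ge1+\Lambda^{-24}$. At a pin, define $W_x(r)=0$ for $|r|\le\Lambda^{-24}$ and $W_x(r)=2\Lambda^2$ for $|r|\ge2\Lambda^{-24}$. Interpolate linearly in the gaps. For each clamp $x$, put a second pin potential at $x+\Lambda^{-18}$. We now have at most $2\Lambda$ potentials, each $3\Lambda^{26}$-Lipschitz. Let $\tilde{\mathcal I}$ be the infimum of $\mathcal A(u)+\sum_xW_x(u(x))$ over all of $V$.

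In both problems we need only consider $u$ of nonpositive cost. The potentials sum to at least $-\Lambda^2$. Hence $\|u\|_V\le2\Lambda$, and no potential takes the value $2\Lambda^2$. If such a $u$ satisfies the constraints, then $|u(x+\Lambda^{-18})|\le C\Lambda^{-26}$ for each clamp $x$. Thus $\tilde{\mathcal I}\le\mathcal I$.

Conversely, let $u$ have nonpositive cost in the unconstrained problem. It violates the constraints on values by at most $2\Lambda^{-24}$. The mean value theorem gives $|u'|\le4\Lambda^{-6}+C\Lambda^{-8}$ at the clamps. A piecewise cubic on the mesh $1/\Lambda$, of $V$-norm $O(\Lambda^{-4})$, moves each violated quantity to the nearest allowed value and leaves the other nodal data unchanged. This increases no load potential and changes $\mathcal A$ by $O(\Lambda^{-3})$. The pin potentials are nonnegative, so $|\mathcal I-\tilde{\mathcal I}|\le C\Lambda^{-3}$.

\emph{Step 2: the traces.} Let $\tau=\Lambda^{-30}$ and $F=\tau^{-1}\mathbf 1_{[0,\tau)}$. Let $U_x$ be a rational step function on the mesh $\tau$, supported in $[-2,2]$ and uniformly within $C\Lambda^{-4}$ of $\Lambda^2-W_x/2$. Expanding the squares gives, for all $r\in\R$,
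\begin{equation}\label{eq:corr}
\|U_x(\cdot+r)-F\|_{L^2(\R)}^2-\|U_x-F\|_{L^2(\R)}^2=W_x(r)+O(\Lambda^{-4}).
\end{equation}
Let $\eta=\Lambda^{-2j_0}$, with a fixed integer $j_0$ to be chosen, and set
\[
f=\sqrt\eta\sum_xF\Bigl(\frac{\cdot-x}\eta\Bigr),\qquad
g=Z+g_1,\qquad g_1=\sqrt\eta\sum_xU_x\Bigl(\frac{\cdot-x}\eta\Bigr).
\]
For large $j_0$ these are traces with $n=1/(\eta\tau)$ samples. Below, $O_\Lambda$ hides a power of $\Lambda$ that does not depend on $j_0$. Both $f$ and $g_1$ have $L^1$ norm $O_\Lambda(\eta^{3/2})$ and $L^2$ norm $O_\Lambda(\eta)$.

\emph{Step 3: expanding the action.} Let $\nu\le2$. By~\eqref{eq:apriori},
\[
\int w(g_1\circ\phi_1-f)-\int(g_1-f)=\int(w-\phi_1')\,g_1\circ\phi_1-\int(w-1)f=O_\Lambda(\nu\eta^{3/2}).
\]
Therefore
\begin{equation}\label{eq:expand}
E(y)-E(0)=\nu^2+Z^2\Bigl(\int w-1\Bigr)+\int w(g_1\circ\phi_1-f)^2-\|g_1-f\|^2+O_\Lambda(\nu\eta^{3/2}).
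\end{equation}
By~\eqref{eq:w}, the first two terms sum to at least $\nu^2/2$ if $Z_0$ is small. Every global minimizer thus has $\nu=O_\Lambda(\eta)$.

Now let $y$ be any deformation with $\nu=O_\Lambda(\eta)$, and put $u=y(\cdot,1)/\eta$. By~\eqref{eq:apriori} and~\eqref{eq:w}, the first two terms of~\eqref{eq:expand} equal $\mathcal S(y)+O_\Lambda(\eta^3)$. The function $g_1\circ\phi_1-f$ is supported within $O_\Lambda(\eta)$ of the points $x$, and these neighborhoods are disjoint for large $j_0$. On them,
\[
w=1+O_\Lambda(\eta),\qquad\phi_1(x+\eta\xi)=x+\eta\bigl(\xi+u(x)+O_\Lambda(\eta)\bigr).
\]
Each $U_x$ has total variation $O_\Lambda(1)$. Hence~\eqref{eq:corr} yields
\[
E(y)-E(0)=\mathcal S(y)+\eta^2\sum_xW_x(u(x))+O(\eta^2\Lambda^{-3})+O_\Lambda(\eta^{5/2}).
\]
For a global minimizer, the first two terms on the right sum to at least $\eta^2\tilde{\mathcal I}$. Conversely, take $u$ nearly optimal for $\tilde{\mathcal I}$, and let $y$ attain $\mathcal A(\eta u)$. Then $\|\dot y\|_{L^2V}\le C\eta\Lambda$. So $y$ is a deformation with $\nu=O_\Lambda(\eta)$, and the expansion applies to it. Choosing $j_0$ large gives $\min E-E(0)=\eta^2(\tilde{\mathcal I}+O(\Lambda^{-3}))$, and Step~1 completes the proof.
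\end{proof}

\subsection{Satisfiability with Few Variables}

We group bits into words and route them between the words. This idea goes back to Marx~\cite{Marx}; see also~\cite{KMPS}. The version we need has a short direct proof.

\begin{lemma}\label{lem:sat}
From a 3-CNF formula with $m$ clauses one can compute, in time $e^{O(\sqrt m)}$, an integer $M=\Theta(\sqrt m\log m)$, an integer $\Gamma=e^{o(M)}$, nonempty finite sets $S_1,\dots,S_M\subset\mathbb Z$, and a rational matrix $I\preceq T\preceq2I$ with the following properties. The function
\[
\Psi(s)=2|s|^2-s^\top Ts+\sum_a\dist(s_a,S_a)^2,\qquad s\in\R^M,
\]
satisfies $|s|^2\le2\Psi(s)+2\Gamma$. It has a zero if the formula is satisfiable, and otherwise $\Psi\ge1/(2\Gamma)$.
\end{lemma}

\begin{proof}
Let $k\ge2$ be the least power of two with $k^2\ge m$. By repetition, assume that there are $k^2$ clauses of three literals each. Introduce one bit for every occurrence of a variable. In clause order, these bits form $k$ words of $b=3k$ bits, and each clause lies within one word.

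An \emph{exchange} redistributes the bits of two words into two new words in a prescribed way. Any redistribution of the bits among the $k$ words takes at most $k\log_2k$ exchanges. To see this, label each bit by the half of the words in which it must end. Hold one word and exchange it with each of the others in turn. Among $2b$ bits, some $b$ have the same label; release these as a word and hold the rest. At the end the held word also has a single label, since the number of bits with each label is a multiple of $b$. Now recurse on the two halves.

Use exchanges to sort the bits by variable. The formula is satisfiable exactly when all the words created can be assigned values such that the initial words satisfy their clauses, all exchanges are respected, and consecutive occurrences of a variable in the sorted order agree. These are at most $2k+k\log_2k$ conditions, each involving at most four words.

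Regard every word as an integer variable with list $\{0,\dots,2^b-1\}$. For a condition on $s_1,\dots,s_4$, add a variable $s_*$ and the equation $s_*=s_1+2^bs_2+2^{2b}s_3+2^{3b}s_4$. The list of $s_*$ consists of the values allowed by the condition. Treat conditions on fewer words likewise, and add variables with list $\{0\}$ until there are $M=6k\log_2k$. We obtain an integer system $As=0$ that has a solution in the product of the lists $S_a$ exactly when the formula is satisfiable.

Put $\Gamma=M^22^{8b}$. It bounds both $\|A\|^2$ and $|s^\circ|^2$ for $s^\circ\in\prod S_a$. Set $T=2I-A^\top A/\Gamma$. If $s^\circ\in\prod S_a$ is nearest to $s$, then $\Psi(s)=|As|^2/\Gamma+|s-s^\circ|^2$. This gives the bound on $|s|^2$ and the satisfiable case. In the other case, $1\le|As^\circ|^2\le2\Gamma\Psi(s)$.
\end{proof}

\subsection{One Degree of Freedom per Interval}

\begin{proposition}\label{prop:wire}
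Let $M$ come from Lemma~\ref{lem:sat}, with $m$ large, and let $Z=1/M$. In time $e^{CM\log^2M}$ one can construct a point problem of size $\Lambda\le e^{CM\log^2M}$ and a rational $\vartheta$ such that $\mathcal I\le\vartheta-4/\Lambda$ if the formula is satisfiable, and $\mathcal I\ge\vartheta+4/\Lambda$ otherwise. The potentials can be evaluated with accuracy $\Lambda^{-4}$ in the same time.
\end{proposition}

\begin{proof}
Take $\beta_a$ and $\gamma$ from Proposition~\ref{prop:synth}. Let $\ell$ be the largest number with $\ell\le\gamma e^{-M}$ and $1/(2M\ell)\in\mathbb N$.

\emph{Step 1: pins and spans.} Cut each $J_a$ into cells of length $2\ell$. Split the cell with left endpoint $\xi$ into two \emph{spans} of lengths $\ell(1+\hat\beta)$ and $\ell(1-\hat\beta)$, where $\hat\beta$ is a multiple of $\ell$ nearest to $\beta_a(\xi)$. Put a pin at every interior endpoint of a span, and make the points $a/M$, $0<a<M$, clamps. The loads will be the midpoints $m_I$ of the spans $I$. All these points are multiples of $\ell^2/2$.

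Let $V_I$ be the space of functions in $H^2(I)\cap H_0^1(I)$ with zero slope at a clamped end. Let $\mathcal B_I$ be the part of $\mathcal B$ on $I$. On $V_I$ we have $\mathcal B_I(u)=\varepsilon(1+O(\ell^2))\|u''\|_{L^2(I)}^2$. Let $\psi_I\in V_I$ be a nonzero multiple of the Riesz representative of $u\mapsto u(m_I)$ with respect to $\mathcal B_I$. After rescaling $I$ to $[0,1]$, its shape is within $O(\ell^2)$ in $H^2$ of the representative for the form $\int u''^2$.

If $I$ has no clamp, $\psi_I$ is exactly symmetric about $m_I$. Its limiting shape is $\xi-\frac43\xi^3$ on $[0,\frac12]$, reflected to $[\frac12,1]$, and has integral $5/24$. If $I$ is clamped, say at $0$, the limiting representative of $u\mapsto u'(1)$ is $\xi^2(\xi-1)/4$. This does not vanish at $\frac12$, so by symmetry of the inner product $\psi_I$ has nonzero slope at the other end. We may therefore normalize $\psi_I$ to have inward slope $1$ at each unclamped end. Then $\psi_I=O(\ell)$ and $|\psi_I(m_I)|\ge\ell/C$, and for unclamped spans
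\[
\int_I\psi_I=\tfrac5{24}|I|^2+O(\ell^4).
\]
Give the first span of each cell the sign $\sigma_I=1$ and the second the sign $\sigma_I=-1$. The slopes then match at the pins, so $\psi_a=\sum_{I\subset J_a}\sigma_I\psi_I$ belongs to $V$. For $s\in\R^M$ write $\psi_s=\sum_as_a\psi_a$.

\emph{Step 2: the interactions.} On a cell without a clamp, both $\psi_a$ and $\frac5{12}\ell\beta_a$ have integral $\frac56\ell^2\hat\beta+O(\ell^3)$. Both functions are $O(\ell)$, and at most two cells of $J_a$ have a clamp. Hence
\[
\Bigl|\int\bigl(\psi_a-\tfrac5{12}\ell\beta_a\bigr)\chi\,dx\Bigr|\le C\ell^2\|\chi\|_{W^{1,\infty}} .
\]
Applying this in each variable of $K$ gives $\mathcal N(\psi_a,\psi_b)=(5\ell/12)^2\mathcal N(\beta_a,\beta_b)+O(\ell^3)$. Set $\omega=(5\ell/12)^2\gamma$ and $t_a=\mathcal N(\beta_a,\beta_a)/\gamma-T_{aa}$. Since $\ell^3=O(\omega e^{-M})$,
\begin{equation}\label{eq:inter}
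\mathcal N(\psi_s,\psi_s)=\omega\Bigl(s^\top Ts+\sum_at_as_a^2+O(Me^{-M}|s|^2)\Bigr).
\end{equation}

\emph{Step 3: cancelling the local stiffness.} Let $u\in V$ satisfy the pin and clamp conditions. On each span write $u=\sigma_Is_I\psi_I+r_I$ with $r_I(m_I)=0$. Let $s_a$ be the coefficient $s_I$ of the first span of $J_a$; it is a fixed multiple of $u(m_I)$. With $\mu_I=\mathcal B_I(\psi_I)/\psi_I(m_I)^2=O(\ell^{-3})$, orthogonality gives
\[
\mathcal B(u)-\sum_I\mu_Iu(m_I)^2=\sum_I\mathcal B_I(r_I)=:\varrho^2 .
\]
We have $|r_I'|\le C\sqrt\ell\,\|r_I''\|_{L^2(I)}$. For adjacent spans $I,I^+\subset J_a$, continuity of $u'$ bounds $|s_I-s_{I^+}|$ by $\|r_I'\|_\infty+\|r_{I^+}'\|_\infty$. There are at most $1/\ell$ spans, so the Cauchy--Schwarz inequality gives $|s_I-s_a|\le C\varrho$ for all $I\subset J_a$. Thus $\|u-\psi_s\|_\infty\le C\ell\varrho$, while $\|\psi_s\|_\infty\le C\ell|s|$. It follows that
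\begin{equation}\label{eq:soft}
\begin{split}
\mathcal A(u)-\sum_I\mu_Iu(m_I)^2
&\ge\varrho^2-\mathcal N(\psi_s,\psi_s)-C\ell^2(\varrho|s|+\varrho^2)\\
&\ge-\mathcal N(\psi_s,\psi_s)-C\ell^4|s|^2 .
\end{split}
\end{equation}
For $u=\psi_s$, the left side equals $-\mathcal N(\psi_s,\psi_s)$.

\emph{Step 4: the loads.} Put the potential $-\mu_Iu(m_I)^2$ at every midpoint. At the first midpoint of $J_a$, add $\omega\Upsilon_a(s_a)$, where
\[
\Upsilon_a(r)=\dist(r,S_a)^2+(2+t_a)r^2 .
\]
By~\eqref{eq:inter} and~\eqref{eq:soft}, every admissible $u$ costs at least $\omega(\Psi(s)-CMe^{-M}|s|^2)$, and $\psi_s$ costs at most $\omega(\Psi(s)+CMe^{-M}|s|^2)$. Recall that $|s|^2\le2\Psi(s)+2\Gamma$ and $\Gamma=e^{o(M)}$. If the formula is unsatisfiable, every cost is therefore at least $3\omega/(8\Gamma)$. If $\Psi(s)=0$, then $|\psi_s|\le C\ell\sqrt\Gamma\le1$. So $\psi_s$ is admissible, and it costs at most $\omega/(8\Gamma)$.

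Finally, subtract the constants $\omega\Upsilon_a(0)$ from the potentials, and put
\[
\Lambda=2\ell^{-4},\qquad\vartheta=\frac\omega{4\Gamma}-\omega\sum_a\Upsilon_a(0).
\]
The potentials vanish at $0$ and are $O(\ell^{-3})$-Lipschitz on $[-1,1]$. Since $\omega\ge\ell^3e^M/6$, we have $\omega/(8\Gamma)\ge4/\Lambda$. The numbers $\mu_I$, $\psi_I(m_I)$ and $t_a$ come from constant-coefficient differential equations and quadrature. They can be computed to any accuracy $\Lambda^{-O(1)}$ in time $\Lambda^{O(1)}$.
\end{proof}

\subsection{The Hardness Theorem}

\begin{theorem}\label{thm:lower}
Fix any rational $\kappa,\varepsilon>0$ and $\lambda\ge0$, and assume ETH. There is $c>0$ such that no deterministic algorithm computes $\dHV^2(f,g)$ with additive error $1/n$, for all traces with $n$ samples, in time
\[
O\Bigl(\exp\frac{c\log^2n}{(\log\log n)^6}\Bigr).
\]
\end{theorem}

\begin{proof}
Given a formula with $m$ clauses, apply Propositions~\ref{prop:wire} and~\ref{prop:pulse}. Repeat each sample so that $n\ge\Lambda/\eta^2$, with $n$ still polynomial in $\Lambda$. A value of $\dHV^2(f,g)$ with error $1/n$ then determines $\mathcal I$ within $3/\Lambda$, and so decides the formula. Both $n$ and the time of the reduction are at most
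\[
e^{CM\log^2M}\le e^{C\sqrt m\log^3m}.
\]
Hence $\log^2n/(\log\log n)^6\le Cm$. An algorithm as in the statement would decide satisfiability in time $e^{cCm+o(m)}$, which contradicts ETH when $c$ is small.
\end{proof}

\begin{corollary}\label{cor:digits}
Fix the hyperparameters as above, and consider traces with $n$ samples.
\begin{enumerate}
\item[(i)] Additive error $\exp(-\sqrt{\log n})$ in $\dHV^2$ is attainable in polynomial time. Under ETH, error $\exp(-(\log n)^\sigma)$ is not, for any $\sigma>1/2$.
\item[(ii)] Under ETH, no deterministic algorithm running in time polynomial in $n$ and $1/\delta$ can always return the adjoint source of some minimizing path, averaged over the sampling cells, with $L^2$ error at most $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim of (i) is Theorem~\ref{thm:upper}. For the second we may assume $\sigma\le1$. Given traces with $n_0$ samples, repeat the samples until $\log n$ first reaches $(\log n_0)^{1/\sigma}$. The assumed algorithm has error at most $1/n_0$ and takes time $\exp(O((\log n_0)^{1/\sigma}))$. This contradicts Theorem~\ref{thm:lower}.

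For (ii), let $\theta=(f-g)/k$ and $\Phi_i=\dHV^2(g+i\theta,g)$ for $0\le i\le k$. Let $z_0^i$ belong to any minimizing path for $\Phi_i$. Inequality~\eqref{eq:super} with $\delta=0$, used at both ends of each step, gives
\[
-\langle z_0^{i+1},\theta\rangle-Ck^{-2}\le\Phi_{i+1}-\Phi_i\le-\langle z_0^i,\theta\rangle+Ck^{-2}.
\]
Since $|z_0^i|\le C$, summation yields $\dHV^2(f,g)=-\sum_{i<k}\langle z_0^i,\theta\rangle+O(1/k)$. These inner products depend only on the cell averages. Taking $k$ and $1/\delta$ to be large constant multiples of $n$ would give error $1/n$ in polynomial time, again contradicting Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For fixed hyperparameters and bounded traces, the HV misfit can be evaluated globally at a cost that is polynomial in the number of samples and quasi-polynomial in the inverse accuracy. Under ETH this cost is essentially unavoidable. In that case no polynomial-time procedure is accurate to $1/n$ on all traces, whether it uses restarts from matched peaks, dynamic programming or a convex reformulation.

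These results do not make a practical solver, and they do not show that existing solvers fail on seismograms. The constants in Theorem~\ref{thm:upper} are large, and the hard traces are artificial. It would be useful to find conditions on the data, such as a bounded number of separated arrivals, under which a fast method provably reaches the global minimum. The dependence of the complexity on small hyperparameters and the remaining $\log\log$ factors are also open.

\end{document}
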